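# Multi-Objective Online Learning Beyond Weak Pareto Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of Jiang et al. (2023) for multi-objective online convex optimization certifies only weak Pareto optimality, and its optimal rate is attained by ignoring all objectives but one. We study the *strong Pareto regret*: the most that a fixed decision could have saved on one objective while doing no worse on any other. We consider $m$ convex Lipschitz objectives on a bounded domain in $\mathbb R^n$, with full information and a known horizon $T$.

Against an adversary who replies to each decision, the minimax regret is $\Theta(\min\{m\sqrt T,T\})$, already for $n=1$. Sublinear regret therefore requires $m=o(\sqrt T)$. Fixed-weight linearization has this limitation even on i.i.d. losses. Adaptive weights handle exponentially more objectives: on i.i.d. losses in unrestricted dimension, sublinear regret is possible if and only if $\log m=o(T)$.

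For i.i.d. losses in dimension $n$, we also give an algorithm, not claimed to be efficient, with regret $(2n)^{O(\log\log T)}\sqrt{T\log m}$. The order $\log\log T$ of the exponent is necessary when $n$ grows moderately with $T$ and $m$ is large enough.

## 1 Introduction

Many learning systems serve several tasks or groups of users through one decision. A basic requirement for such a system is Pareto optimality: it should be impossible to help one objective at no cost to the rest. The simplest method is linearization, which optimizes a weighted sum with fixed weights. Multiple-gradient methods choose the weights from the data instead (Désidéri, 2012; Sener & Koltun, 2018). How much this helps is disputed (Kurin et al., 2022; Xin et al., 2022).

Jiang et al. (2023) brought these questions to online learning. They defined a regret through the sequence-wise Pareto suboptimality gap (S-PSG) and proved a tight $O(\sqrt T)$ bound that does not depend on $m$. Their algorithm, DR-OMMD, was designed to improve on linearization, but the two bounds have the same order. As they observe, optimizing a single objective also minimizes their regret.

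The reason is that S-PSG charges the learner only when a comparator improves *every* objective. Thus two questions remain. What does Pareto optimality itself cost online? Can adaptive weights lower that cost?

We answer both using the strong Pareto regret, which is zero exactly when no fixed decision dominates the learner. Against an adversary, we characterize the attainable per-objective guarantees, up to constants, by an inequality of Kraft type. In particular, the cost is linear in $m$. The adversary first gives all objectives regret of order $\sqrt T$. It then repeatedly transfers the regret of half of the remaining objectives to the other half, reusing a single coordinate.

On i.i.d. losses, fixed weights still pay the factor $m$, but adaptive methods avoid it. We give a gradient-based algorithm that adds weight to an objective only if doing so moves the solution. Its regret is sublinear whenever $\log m=o(T)$, in every dimension, and this threshold is exact. Its rate is slow. A second algorithm attains $\sqrt{T\log m}$ up to powers of $\log T$ in every fixed dimension.

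| Losses (dimension unrestricted) | Learner | Sublinear regret is possible iff |
|---|---|---|
| adversarial | any | $m=o(\sqrt T)$ |
| i.i.d. | fixed weights | $m=o(\sqrt T)$ |
| i.i.d. | any | $\log m=o(T)$ |

## 2 Preliminaries

### 2.1 Multi-Objective Online Convex Optimization

We use the protocol of Jiang et al. (2023). At round $t\le T$ the learner picks $x_t\in\mathcal X\subset\mathbb R^n$. The environment then reveals a function $F_t=(f_t^1,\dots,f_t^m)$, where $m\ge2$. The learner knows $T$.

**Assumption 1.** $\mathcal X$ is convex and compact, contains $0$, and lies in the Euclidean unit ball. Each $f^i_t$ is convex and has a subgradient of norm at most $1$ at every point of $\mathcal X$.

Subtracting constants, we take $F_t(0)=0$ in the upper bounds, so $|f^i_t|\le1$. Some lower-bound instances have radius and Lipschitz constant $O(1)$; rescaling them changes only constants.

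The *regret vector* against $y\in\mathcal X$ is
$$r(y)=\sum_{t=1}^T\big(F_t(x_t)-F_t(y)\big).$$
Vector inequalities are coordinatewise. We write $\mathcal S_m$ for the probability simplex, $e_i$ for its vertices, and $\log$ for the binary logarithm.

### 2.2 Two Facts on Scalar Regret

Projected online gradient descent (OGD), started at $0$ with step $1/(G\sqrt T)$, has regret at most $G\sqrt T$ on at most $T$ convex losses with subgradient norms at most $G$ (Zinkevich, 2003). We also need the usual lower bound in the following form.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_T$ be independent fair signs. Let $u_t\in[-1,1]$ depend only on $\zeta_1,\dots,\zeta_{t-1}$ and on variables independent of the signs. The regret $W=\sum_t\zeta_tu_t+|\sum_t\zeta_t|$ against the best $u^*\in[-1,1]$ satisfies $\Pr(W\ge\sqrt T/3)\ge1/32$.*

*Proof.* Khintchine's inequality gives $\mathbb EW\ge\sqrt{T/2}$, and $\mathbb EW^2\le4T$. By Cauchy–Schwarz, $\mathbb EW\le\sqrt{T/8}+\big(4T\Pr(W\ge\sqrt{T/8})\big)^{1/2}$. Rearranging proves the claim. ∎

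## 3 The Strong Pareto Regret

### 3.1 S-PSG Certifies Only Weak Optimality

The S-PSG regret can be written as $R_{\rm II}(T)=\max\{0,\sup_y\min_ir^i(y)\}$.

**Problem instance.** Let $\mathcal X=[0,1]$ and $F_t(x)=(0,x)$. A learner that always plays $1$ has $R_{\rm II}(T)=0$. Yet the decision $0$ saves $T$ on the second objective and loses nothing on the first. Guan & Xu (2026a;b) point out the same phenomenon in bandits.

### 3.2 The Regret Based on Free Improvements

The following definition is an online, per-objective version of Benson's (1978) efficiency test.

**Definition 1 (Strong Pareto regret).** With $\sup\emptyset=0$, let
$$R^i(T)=\sup\{r^i(y):y\in\mathcal X,\ r(y)\ge0\},\qquad R_{\rm S}(T)=\max_iR^i(T).$$

We have $R_{\rm II}\le R_{\rm S}\le2T$. Moreover, $R_{\rm S}=0$ exactly when no fixed decision dominates the learner's cumulative loss.

**Proposition 1.** *If $\lambda\ge0$, $\lambda_i>0$, $\rho\ge0$, and $\lambda^\top r(y)\le\rho$ for all $y$, then $R^i(T)\le\rho/\lambda_i$.*

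*Proof.* If $r(y)\ge0$, then $\lambda_ir^i(y)\le\lambda^\top r(y)$. ∎

***Remark.*** Different objectives may use different vectors $\lambda$ in Proposition 1. Linearization uses one vector for all of them, and some entry of a vector in $\mathcal S_m$ is at most $1/m$.

### 3.3 The Cost Against an Adversary

**Theorem 1.** *Let $T\ge2$ and $B_1,\dots,B_m>0$.*

*(a) If $\sum_{i:B_i<2T}1/B_i\le1/\sqrt T$, then OGD with fixed weights guarantees $R^i(T)\le B_i$ for all $i$, under Assumption 1.*

*(b) If $\sum_{i:B_i\le T/10^4}1/B_i\ge50/\sqrt T$, then an adversary who sees $x_t$ before choosing $F_t$ can force any learner to have $R^i(T)\ge B_i$ for some $i$. Linear losses on $\mathcal X=[-1,1]$ suffice.*

*Consequently, the minimax value of $R_{\rm S}(T)$ is $\Theta(\min\{m\sqrt T,T\})$.*

For a deterministic learner, the sequence in (b) can be fixed in advance. With logarithmically many coordinates, the minimax rate also holds for randomized learners against fixed sequences.

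**Proposition 2.** *Let $n\ge1+\log m$ and let $T$ be sufficiently large. There is a domain on which every randomized learner has $\mathbb ER_{\rm S}(T)=\Omega(\min\{m\sqrt T,T\})$ for some fixed sequence satisfying Assumption 1.*

## 4 Adaptive Methods for Stochastic Losses

In this section the $F_t$ are i.i.d., with unknown mean $F=(f^1,\dots,f^m)$. Regret is still measured on the realized losses.

### 4.1 Fixed Weights May Incur Linear Regret

A *linearization* with weights $\lambda\in\mathcal S_m$ is any learner, possibly randomized, that sees only the scalar functions $\lambda^\top F_t$.

**Problem instance.** Pick $i$ with $\lambda_i\le1/m$. Set $v_i=1$ and $v_j=-\lambda_i/(1-\lambda_i)$ for $j\ne i$. Then $\lambda^\top v=0$ and $v_j\ge-1/(m-1)$. On $[-1,1]^2$, let
$$F_t(u,z)=\zeta_tu\,\mathbf 1+szv,$$
where $s\in\{\pm1\}$ is fixed and the $\zeta_t$ are fair signs.

The scalar losses do not depend on $s$. Let $\bar z$ be the learner's average second coordinate. By Lemma 1, for one choice of $s$ we have both $W\ge\sqrt T/3$ and $s\bar z\ge0$ with probability at least $1/64$.

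On this event take $\Delta=\min\{1,(m-1)W/T\}$ and $y=(u^*,\bar z-s\Delta)$. Then $y$ is feasible, $r(y)=W\mathbf 1+T\Delta v\ge0$, and $r^i(y)\ge T\Delta$. This proves the following.

**Proposition 3.** *Every linearization has $\mathbb ER_{\rm S}(T)=\Omega(\min\{m\sqrt T,T\})$ on some i.i.d. linear losses in dimension two.*

***Remark.*** DR-OMMD chooses $\lambda_t$ to minimize $\|\nabla F_t(x_t)\lambda\|^2+\alpha\|\lambda-\lambda_0\|_1$. Under Assumption 1, the first term is $2$-Lipschitz in $\|\cdot\|_1$ on $\mathcal S_m$, so $\lambda_t=\lambda_0$ whenever $\alpha>2$. The constant-step tuning of Jiang et al. has $\alpha=\Theta(\sqrt T)$. Proposition 3 therefore covers that tuning for large $T$.

### 4.2 The Algorithms

The first algorithm looks for weights whose regularized minimizer barely moves when any one objective receives extra weight. That minimizer is then nearly optimal for $m$ different weighted sums, one for each application of Proposition 1.

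---

**Algorithm 1** Weight Refinement

1. **Input:** $\epsilon\in(0,1/48]$. Set $K=\lfloor8/\epsilon^2\rfloor+1$, $\mu_k=\epsilon^{4k}$, $w_k=\mu_k/\epsilon$, $L=\ln(4Km/\epsilon)$ and $N=\lceil256L/\mu_K^6\rceil$. Write $e_0=0$.
2. **Initialize:** $\lambda=0$ and $\hat q=0$.
3. **For** $k=1,\dots,K$:
   - Play $0$ for $N$ rounds. For each $i=0,\dots,m$, run OGD in the background with step $1/(2\sqrt N)$ on $(\lambda+w_ke_i)^\top F_t+\frac{\mu_k}2\|\cdot\|^2$. Let $\hat p_i$ be its average iterate.
   - If $\|\hat p_i-\hat q\|\le\epsilon$ for all $i$, leave the loop.
   - Otherwise pick a violating $i$, and set $\lambda\leftarrow\lambda+w_ke_i$ and $\hat q\leftarrow\hat p_i$.
4. Play $\hat p_0$ in all remaining rounds.

---

The second algorithm exploits low dimension. For a finite family of functions $g^j$, define the *harm* of moving from $x$ to $y$ by
$$d(x,y)=\max_j\big(g^j(y)-g^j(x)\big)_+.$$
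Harm satisfies the triangle inequality, and $d(y,x)$ is the largest gain from the same move. Call $x$ *balanced* if $d(y,x)\le n\,d(x,y)$ for all $y$. Continuous convex families always have a balanced point (Lemma 2).

Recomputing balanced points from scratch could jump between distant parts of the Pareto front, and a mixture of such points can be dominated. We prevent this by adding the harm relative to the previous point as an extra objective.

---

**Algorithm 2** Anchored Balancing

1. Set $\ell=\lceil\log\log T\rceil$. For $0\le k\le\ell$, set $t_k=\lceil T^{1-2^{-k}}\rceil$ and $\kappa_k=n(2n^2)^k$. Set $t_{\ell+1}=T$.
2. Play $0$ in round $1$.
3. **For** $k=0,\dots,\ell$:
   - Let $\hat F_k$ be the average of the first $t_k$ losses, with harm function $d_k$.
   - Form the family of components of $\hat F_k$. If $k\ge1$, add the function $2n\kappa_{k-1}d_k(z_{k-1},\cdot)$.
   - Choose a balanced point $z_k$ of this family and play it in rounds $t_k+1,\dots,t_{k+1}$.

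---

### 4.3 Theoretical Analysis

**Theorem 2 (Unrestricted dimension).** *Consider i.i.d. losses under Assumption 1.*

*(a) There is an absolute constant $C$ such that Algorithm 1 has $\mathbb ER_{\rm S}(T)\le10\epsilon T$ whenever $T\ge\epsilon^{-C/\epsilon^2}\log m$. Hence, if $Q=T/\log m$ is sufficiently large, a suitable $\epsilon$ gives*
$$\mathbb ER_{\rm S}(T)=O\Big(T\sqrt{\frac{\log\log Q}{\log Q}}\Big),$$
*with no dependence on $n$.*

*(b) For $n=m+1$ and sufficiently large $T$, every learner has $\mathbb ER_{\rm S}(T)=\Omega(\min\{\log m,T\})$ on some instance.*

**Theorem 3 (Dimension $n$).** *Consider i.i.d. losses under Assumption 1.*

*(a) For $T\ge4$, Algorithm 2 has*
$$\mathbb ER_{\rm S}(T)\le(2n)^{O(\log\log T)}\sqrt{T\log m}.$$
*The same holds for arbitrary losses presented in uniformly random order.*

*(b) Let $T$ be sufficiently large, $(\log\log T)^8\le n\le2^{\sqrt{\log T}}$, and $m\ge n^{\log\log T}$. Every learner has $\mathbb ER_{\rm S}(T)\ge n^{\Omega(\log\log T)}\sqrt T$ on some instance with linear losses.*

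***Remark.*** In the range of Theorem 3(b), with $m\le T$, the minimax regret is $n^{\Theta(\log\log T)}\sqrt T$. In particular, no bound of the form $\mathrm{poly}(n,\log m,\log T)\sqrt T$ is possible.

**Comparison with linearization.** Take $n=2$ and $m=\lceil\sqrt T\rceil$. Every linearization has linear regret on some i.i.d. instance, whereas Algorithm 2 has regret $\sqrt T\,\mathrm{polylog}\,T$ on all of them. Such a gap requires many objectives, since uniform weights give $O(\sqrt T)$ for fixed $m$. It also requires a restriction on the adversary, by Theorem 1.

## 5 Conclusions

Pareto optimality costs a factor $m$ against an adversary, and fixed weights are then optimal up to constants. On i.i.d. losses, adaptive weights raise the number of objectives that admit sublinear regret from $o(\sqrt T)$ to $2^{o(T)}$.

Three questions remain open. We do not know whether the slow rate of Theorem 2(a) can be improved to a power of $T$ below one. We give no polynomial-time implementation of Algorithm 2. Finally, we have not determined the rate for randomized learners against fixed sequences when $n$ is much smaller than $\log m$.

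## Appendix

Appendix A discusses related work and the sources of our techniques. Appendices B and C prove the adversarial results. Appendices D and E prove the stochastic results. Duplicating an objective does not change $R_{\rm S}$, so a lower-bound instance may use fewer than $m$ objectives.

## A Related Work

### A.1 Online Learning and Bandits

The closest work is Jiang et al. (2023). In adversarial bandits, Xu & Klabjan (2023) and Guan & Xu (2026b) also measure a uniform improvement across objectives, and obtain their bounds by optimizing one coordinate. Guan & Xu (2026a;b) observe that such criteria do not imply Pareto optimality. We know of no earlier minimax analysis of Definition 1.

Koolen (2013) and Lattimore (2015) characterize trade-offs among regrets to different *comparators* under a scalar loss. Lattimore's condition, like ours, involves a sum of reciprocals. Mannor et al. (2009) and Zeng & Psomas (2020) prove impossibility results for online constraints and online fairness, respectively. Theorem 1 imposes neither requirement.

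### A.2 Multi-Objective Optimization

Geoffrion (1968) showed that positive weights yield bounded trade-offs; Theorem 1(a) is the direct online analogue. Hu et al. (2026) show that monotone gradient aggregation for smooth convex objectives approximately minimizes some weighted sum. Without further assumptions, this certifies weak optimality.

### A.3 Techniques

Lemma 2 is a variant of the Minkowski–Radon theorem, proved in the manner of Greenberg (1979). We use it as a tool and claim no novelty for it. The schedule $T^{1-2^{-k}}$ comes from learning with few switches (Cesa-Bianchi et al., 2013). Theorem 2(a) combines an energy-increment argument with online-to-batch conversion (Cesa-Bianchi et al., 2004). Theorem 2(b) adapts the unobserved-coordinate example of Shalev-Shwartz et al. (2009).

## B Proof of Theorem 1

**Part (a).** Set $\lambda_i=\sqrt T/B_i$ if $B_i<2T$, and $\lambda_i=0$ otherwise. Then $\|\lambda\|_1\le1$, so OGD gives $\lambda^\top r(y)\le\sqrt T$. Apply Proposition 1 when $B_i<2T$, and use $R^i\le2T$ otherwise.

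**Part (b).** Let $s=\lfloor\sqrt{T/2}\rfloor$ and $h=s/8\ge\sqrt T/23$. For each $i$ with $B_i\le T/10^4$, let $d_i$ be the least nonnegative integer with $2^{d_i}h\ge B_i$. Since $2^{-d_i}\ge\min\{1,h/(2B_i)\}$, the hypothesis gives $\sum_i2^{-d_i}\ge1$.

Add these terms in decreasing order. Each partial sum is a multiple of the next term, so some partial sum equals $1$. By Kraft's theorem, the corresponding objectives are the leaves of a full binary tree, with $i$ at depth $d_i$. Let $N$ be its height. If $N\ge1$, then $2^Nh\le T/5000$.

Every loss has the form $f_t^i(x)=g_t^ix$. Let $S^i$ be the cumulative slope of objective $i$, and let $r$ be the regret accumulated so far. Then
$$r^i(\theta-\Delta)=r^i(\theta)+\Delta S^i.\tag{1}$$
After stage $k$, the adversary holds a point $\theta_k$ and a node at depth $k$ such that
$$r(\theta_k)\ge0,\qquad r^i(\theta_k)\ge2^kh\quad\text{for all leaves }i\text{ under the node}.\tag{2}$$

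*Stage 0.* Give all objectives the same slope $\zeta_t\in\{\pm1\}$, and write $S_t=\sum_{j\le t}\zeta_j$. Choose $\zeta_t$ so that $\zeta_t(x_t+S_{t-1}/(4s))\ge0$. Expanding $S_t^2$ shows that
$$\sum_{j\le t}\zeta_jx_j+\frac{S_t^2}{8s}\ge\frac t{8s}.$$
Stop as soon as $|S_t|=s$ or $t=s^2$, and set $\theta_0=-S_t/(4s)$. Then $r^i(\theta_0)\ge(t+S_t^2)/(8s)\ge h$, so (2) holds at the root. This stage uses at most $T/2$ rounds and leaves $|\theta_0|\le1/4$ and $|S^i|\le8h$.

*Stage $k\ge1$.* Suppose the current node is not a leaf. Let $U$ and $V$ be the sets of leaves under its two children. Put $\gamma=1/40$. The stage lasts
$$T_k=\lceil200\cdot2^{(k+N)/2}h\rceil$$
rounds. Summing a geometric series gives $\sum_{1\le j<k}T_j\le5T_k$.

Each objective keeps an account $o^i$ of its old slope, initialized to the current $S^i$.

- If $x_t\ge\theta_{k-1}$, set $b^i=\min\{\frac12,(-o^i)_+\}$ and $g_t^i=b^i+\gamma\mathbf 1[i\in U]$.
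- If $x_t<\theta_{k-1}$, set $b^i=-\min\{\frac12,(o^i)_+\}$ and $g_t^i=b^i-\gamma\mathbf 1[i\in V]$.

In both cases update $o^i\leftarrow o^i+b^i$. We have $|g_t^i|\le1$ and $g_t^i(x_t-\theta_{k-1})\ge0$, so $r(\theta_{k-1})$ never decreases.

Each account moves toward zero and never crosses it. Hence stage $j$ increases $|S^i|$ by at most $\gamma T_j$, and at the start of stage $k$,
$$|o^i|\le8h+5\gamma T_k\le T_k/4.$$

Let $N_+$ and $N_-$ count the rounds of the two kinds, and suppose $N_+\ge N_-$. Then $N_+\ge T_k/2$, so every negative account has reached zero. At the end of the stage,
$$S^i\ge\gamma N_+\mathbf 1[i\in U]-\gamma N_-\mathbf 1[i\in V].$$
Set $\Delta_k=2^{k-1}h/(\gamma N_+)$ and $\theta_k=\theta_{k-1}-\Delta_k$. By (1), regrets in $U$ rise by at least $2^{k-1}h$. Regrets in $V$ fall by at most $2^{k-1}h$, and no other regret falls. Thus (2) holds at the child with leaf set $U$. If $N_->N_+$, the mirror argument moves $\theta$ to the right and selects $V$.

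*Feasibility.* We have $\Delta_k\le2^kh/(\gamma T_k)\le2^{(k-N)/2}/5$. These moves sum to less than $3/4$, so every $\theta_k$ lies in $[-1,1]$. Stages $1,\dots,N$ use at most $6T_N\le2400\cdot2^Nh\le T/2$ rounds.

On reaching a leaf $i$, the adversary plays zero losses for the remaining rounds. Then (2) gives $R^i(T)\ge2^{d_i}h\ge B_i$. Taking all $B_i$ equal in (a) and (b) gives the minimax rate. ∎

## C Proof of Proposition 2

*Instance.* Let $N=\lfloor\log\min\{m,\sqrt T\}\rfloor$ and $\rho_k=0.95^{N-k}$, so that $\sum_{k=1}^N\rho_k\le20$. Index the objectives by $\{0,1\}^N$. The domain consists of the points $(u,z)\in[-1,1]\times\prod_k[0,\rho_k]$.

Draw a uniform string $c$, and let $A_k$ be the set of strings agreeing with $c$ in the first $k$ bits. For $\lfloor T/2\rfloor$ rounds, all objectives have loss $\zeta_tu$. By Lemma 1, their common regret $W$ is at least $\sqrt T/5$ with probability at least $1/32$. Condition on such a history.

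Phases $k=1,\dots,N$ follow, and phase $k$ lasts $T_k=\lfloor\rho_kT/40\rfloor\ge\rho_kT/80$ rounds. In this phase, objective $i\in A_{k-1}$ has loss $\rho_k(z_k/\rho_k-i_k)^2$. All unspecified losses are zero.

*The learner's plays.* Let $p_k$ be the phase average of $z_k/\rho_k$ if $c_k=1$, and of $1-z_k/\rho_k$ otherwise. The plays through phase $k$ are independent of $c_k$, so $p_k$ has conditional mean $1/2$ given the earlier phases.

Put $P_k=\prod_{j=k}^N(p_j+\rho_j)$ and $P_{N+1}=1$. Then $\mathbb EP_{k+1}\le e^{40}2^{k-N}$. Since $0.95^4>1/2$, the variable $2^NP_1+\sum_kP_{k+1}/\rho_k^4$ has mean $O(1)$. By Markov's inequality, for an absolute constant $C$, with probability at least $1/2$,
$$P_1\le C2^{-N},\qquad P_{k+1}\le C\rho_k^4\quad(1\le k\le N).\tag{3}$$

*Separation.* Assume (3), and suppose $R^c(T)<B:=2^N\sqrt T/(80C)$. Then $Be_c$ lies outside the closed convex set $\{v:v\le r(y)\text{ for some }y\}$. Hence some $\lambda$ in the simplex has $\max_y\lambda^\top r(y)<\lambda_cB$.

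Each phase contributes a nonnegative amount to this maximum, so $\lambda_c>0$. Let $q_k=\lambda(A_k)/\lambda(A_{k-1})$ and $Q_k=\prod_{j\ge k}q_j$, with $Q_{N+1}=1$. Maximizing over each coordinate and applying Jensen's inequality gives
$$W+\sum_k\rho_kT_k\,\lambda(A_{k-1})(p_k-q_k)^2<\lambda_cB.\tag{4}$$

We show $Q_k\le P_k$ by downward induction. If $Q_{k+1}\le P_{k+1}$, then $\lambda_c/\lambda(A_{k-1})=Q_k\le C\rho_k^4$. Since $B\le T/(80C)$, inequality (4) gives $(p_k-q_k)^2\le\rho_k^2$, and so $Q_k=q_kQ_{k+1}\le P_k$.

Thus $\lambda_cB=Q_1B\le\sqrt T/80<W$, contradicting (4). We conclude that $\mathbb ER_{\rm S}\ge B/64$. Averaging over $c$ and the signs yields a fixed sequence. ∎

## D Proof of Theorem 2

### D.1 The Upper Bound

For a sufficiently large absolute constant $C$, the hypothesis implies $T\ge KN/\mu_K$. All weight vectors in the algorithm have $\ell_1$-norm at most $\sum_kw_k\le1$.

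Let $p_\mu(\lambda)$ minimize $\lambda^\top F+\frac\mu2\|\cdot\|^2$ on $\mathcal X$. With $p=p_\mu(\lambda)$, strong convexity gives, for all $y\in\mathcal X$,
$$\lambda^\top\big(F(y)-F(p)\big)\ge\frac\mu2\big(\|p\|^2+\|y-p\|^2-\|y\|^2\big)\ge-\frac\mu2.\tag{5}$$

*Estimation.* In step $k$, write $p_i=p_{\mu_k}(\lambda+w_ke_i)$. The background losses are $2$-Lipschitz, so OGD has regret at most $2\sqrt N$. Their differences between two points lie in $[-4,4]$.

By the Azuma–Hoeffding and Jensen inequalities, with probability at least $1-e^{-L}$, the regularized mean loss of $\hat p_i$ exceeds that of $p_i$ by at most
$$\frac{2+4\sqrt{2L}}{\sqrt N}\le8\sqrt{L/N}\le\frac{\mu_K^3}2.$$
Strong convexity then gives $\|\hat p_i-p_i\|\le\mu_K\le\epsilon/4$. Assume this for all of the at most $K(m+1)$ estimates.

*Termination.* At the start of step $k$, the point $\hat q$ is within $\epsilon/4$ of $q=p_{\mu_{k-1}}(\lambda)$. This includes $k=1$, where both are $0$. Applying (5) at $p_i$ gives
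$$\lambda^\top\big(F(p_i)-F(q)\big)\le2w_k+\mu_k/2\le3w_k.$$
Now apply (5) at $q$, using $w_k/\mu_{k-1}=\epsilon^3$:
$$\|p_i\|^2\ge\|q\|^2+\|p_i-q\|^2-6\epsilon^3.$$

A violating index has $\|p_i-q\|\ge\epsilon/2$. Each update therefore raises $\|q\|^2$ by at least $\epsilon^2/4-6\epsilon^3\ge\epsilon^2/8$. Since $\|q\|\le1$, the exit test succeeds at some step $k\le K$.

*Near-optimality for $m$ weighted sums.* At that step, $\|p_i-p_0\|\le3\epsilon$ for all $i$. Fix $i\ge1$, and write $\nu=\lambda+w_ke_i$ and $\phi=\min_y\nu^\top F(y)$. Applying (5) at $p_0$ and then at $p_i$,
$$\nu^\top F(p_0)\le\nu^\top F(p_i)+\mu_k/2+3\epsilon w_k\le\phi+4\mu_k.$$
Hence $\nu^\top F(\hat p_0)\le\phi+5\mu_k$.

*Realized regret.* Condition on the history at exit, and sum over the remaining $T'$ rounds. With probability at least $1-e^{-L}$,
$$\sum_t\nu^\top F_t(\hat p_0)\le T'(\phi+5\mu_k)+\sqrt{2TL}.$$
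For the comparator, let $y_t$ be the iterates of OGD on these losses $\nu^\top F_t$. With probability at least $1-e^{-L}$,
$$\min_y\sum_t\nu^\top F_t(y)\ge\sum_t\nu^\top F_t(y_t)-\sqrt T\ge T'\phi-\sqrt{2TL}-\sqrt T.$$
The earlier rounds contribute at most $2KN\le2\mu_KT$. Also $4\sqrt{TL}\le\mu_KT$, because $T\ge N$. Altogether $\nu^\top r(y)\le8\mu_kT$ for every $y$.

Since $\nu_i\ge w_k$, Proposition 1 gives $R^i(T)\le8\epsilon T$. The total failure probability is at most $(K(m+1)+2m)e^{-L}\le\epsilon$, and always $R_{\rm S}\le2T$. Thus $\mathbb ER_{\rm S}\le10\epsilon T$. The stated rate follows by taking $\epsilon$ to be a large constant times $\sqrt{\log\log Q/\log Q}$. ∎

### D.2 The Lower Bound

Let $p=\min\{\frac12,\frac{\ln m}{2T}\}$. On $[-1,1]\times\{z\in\mathbb R_+^m:\|z\|_1\le1\}$, set
$$f_t^i(u,z)=\zeta_tu-\frac p2z_i+\max_j\alpha_{t,j}z_j,$$
where the $\alpha_{t,j}$ are independent Bernoulli$(p)$ variables and the $\zeta_t$ are independent fair signs.

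Since $(1-p)^T\ge e^{-2pT}\ge1/m$, with probability at least $1-1/e$ some index $c$ has $\alpha_{t,c}=0$ for all $t$. Conditionally on all the $\alpha_{t,j}$, Lemma 1 gives $W\ge\sqrt T/3$ with probability at least $1/32$.

Let $s_t=z_{t,j_t}$ be the largest coordinate of the learner's $z_t$, and put $Z=\sum_ts_t(\alpha_{t,j_t}-p/2)$. Against $y=(u^*,e_c)$,
$$r^i(y)\ge W+Z+\frac{pT}2\mathbf 1[i=c].$$
For $s\in[0,1]$ we have $\mathbb Ee^{-s(\alpha-p/2)}\le\exp\big(sp/2-p(1-e^{-s})\big)\le1$. Therefore $\mathbb Ee^{-Z}\le1$ and $\Pr(Z<-\sqrt T/3)\le e^{-\sqrt T/3}$.

For large $T$, with probability at least $1/100$ we thus have $r(y)\ge0$ and $r^c(y)\ge pT/2$. ∎

## E Proof of Theorem 3

### E.1 The Upper Bound

**Lemma 2.** *Every finite family of continuous convex functions on a nonempty compact convex set $\mathcal X\subset\mathbb R^n$ has a balanced point.*

*Proof.* Let $C_y=\{x:d(y,x)\le n\,d(x,y)\}$. These sets are closed. By the KKM–Fan theorem (Fan, 1961), they have a common point if $\mathrm{conv}\,Y\subset\bigcup_{y\in Y}C_y$ for every finite $Y\subset\mathcal X$.

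By Carathéodory's theorem, write $x\in\mathrm{conv}\,Y$ as $\sum_sp_sy_s$ with at most $n+1$ terms, all with $p_s>0$. Choose $l$ maximizing $p_l\,d(x,y_l)$. For every $j$, convexity gives
$$p_l\big(g^j(x)-g^j(y_l)\big)\le\sum_{s\ne l}p_s\big(g^j(y_s)-g^j(x)\big)\le np_l\,d(x,y_l).$$
Hence $x\in C_{y_l}$. ∎

*Concentration.* Take a $1/T$-net of $\mathcal X$ with at most $(3T)^n$ points. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$\Big\|\sum_{s\le t}F_s(x)-tF(x)\Big\|_\infty\le a\sqrt t\qquad\text{for all }t\le T,\ x\in\mathcal X,\tag{6}$$
where $a=2+\sqrt{2\ln(2mT^2(3T)^n)}$. For random order, let $F$ be the average of all $T$ losses and use Hoeffding's inequality without replacement.

Assume (6). Let $d$ be the harm function of $F$, and put $\eta_k=a/\sqrt{t_k}$. Then $|d_k-d|\le2\eta_k$ and $|d_k-d_{k-1}|\le4\eta_{k-1}$.

*Trade-offs.* For $k\ge1$, put $M=2n\kappa_{k-1}$. By the triangle inequality, the harm function of the enlarged family lies between $d_k$ and $Md_k$. Since $nM=\kappa_k$, balancedness gives
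$$d_k(y,z_k)\le\kappa_k\,d_k(z_k,y)\qquad\text{for all }y.\tag{7}$$
For $k=0$, this holds by definition.

*Stability.* Let $\alpha=d_k(z_{k-1},z_k)$ and $\beta=d_k(z_k,z_{k-1})$. Moving from $z_k$ to $z_{k-1}$ improves the added objective by $M\alpha$ and has harm $\beta$. Balancedness gives $M\alpha\le n\beta$, that is, $\kappa_{k-1}\alpha\le\beta/2$. By (7) at $k-1$,
$$\beta\le\kappa_{k-1}(\alpha+4\eta_{k-1})+4\eta_{k-1}\le\beta/2+8\kappa_{k-1}\eta_{k-1}.$$
Consequently,
$$d(z_k,z_{k-1})\le18\kappa_{k-1}\eta_{k-1}.\tag{8}$$

*Regret.* Write $\kappa=\kappa_\ell$. We have $t_k\eta_{k-1}\le2a\sqrt T$, $\sum_{k<\ell}\kappa_k\le\kappa$ and $\ell+1\le\kappa$. Telescoping (8) gives
$$\sum_tf^i(x_t)-Tf^i(z_\ell)\le1+\sum_{k=1}^\ell t_k\,d(z_k,z_{k-1})\le1+36a\kappa\sqrt T.$$

By (6), passing to realized losses costs at most $2a\sqrt T$ per epoch for the learner, and $a\sqrt T$ for the comparator. Since $t_\ell\ge T/2$, replacing $F$ by $\hat F_\ell$ costs at most $2T\eta_\ell\le3a\sqrt T$. With $E=45a\kappa\sqrt T$, we obtain
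$$r^i(y)\le T\big(\hat f_\ell^i(z_\ell)-\hat f_\ell^i(y)\big)+E\qquad\text{for all }i,y.$$

If $r(y)\ge0$, this implies $T\,d_\ell(z_\ell,y)\le E$. Then (7) gives
$$r^i(y)\le T\,d_\ell(y,z_\ell)+E\le(\kappa+1)E\le90a\kappa^2\sqrt T.$$
Failure of (6) adds at most $2$ to the expectation. Finally, $\kappa\le(2n)^{2\ell+1}$, $a=O(\sqrt{n\log T+\log m})$ and $\log T\le2^\ell$. This proves (a). ∎

### E.2 The Lower Bound

The instance contains a chain of trades, each of which concentrates regret on a smaller group of objectives. Later links have weaker signals. The learner must therefore act on each link for a long time before it can identify the next one. Throughout, $T$ is sufficiently large.

*Parameters.* Set
$$\ell=\lfloor\tfrac13\log\log T\rfloor,\quad b=\Big\lfloor\frac{n-1}\ell\Big\rfloor,\quad\delta=\frac1{200\ell},\quad\rho=\frac2{\delta b},\quad\sigma=n^{-4}.$$
Since $n\ge\ell^8$, we have $\sqrt n\le1/(2\rho)\le n$. Further set
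$$A=n^{\ell+5}\sqrt T,\qquad\beta_k=A^{-1+2^{1-k}},\qquad\tau_k=\lceil A/(n\beta_k)\rceil.$$
Then $\beta_k\tau_k\ge n^{\ell+4}\sqrt T$ and $\tau_k\beta_{k+1}^2\le2/n$. For $k\le\ell$ we also have $\tau_k\le n^{2\ell+10}T^{1-2^{-\ell}}\le T$, because $(2\ell+10)\sqrt{\log T}\le(\log T)^{2/3}\le2^{-\ell}\log T$.

*Instance.* The domain consists of the points $(u,z^1,\dots,z^\ell)$ with $u\in[-1,1]$ and $z^k\in[0,1]^b$. For $j\in[b]$, define the linear function $g_j(z)=-z_j+\rho\sum_lz_l$. It satisfies $|g_j|\le n$ on the cube.

Index the objectives by strings $i\in[b]^\ell$, and let
$$f_t^i=\zeta_tu+\sigma\sum_{k=1}^\ell\xi_t^{\,i_{<k}}\,g_{i_k}(z^k).$$
Here there is one sign $\xi_t^v$ for each string $v$ of length less than $\ell$.

Draw a hidden uniform string $c\in[b]^\ell$. Given $c$, all signs are independent. The sign $\xi_t^{c_{<k}}$ has mean $\beta_k$, and all other signs, including $\zeta_t$, are fair. The losses are thus i.i.d. given $c$. They are $2$-Lipschitz on a domain of radius at most $\sqrt n$, so normalization costs a factor of at most $2\sqrt n$.

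*Editing a play.* Call $z\in[0,1]^b$ *crowded* if more than $\delta b$ of its coordinates are at least $1/2$. For $t\le\tau_k$, define an edit $\Delta_t^k$ of the learner's play $z_t^k$ as follows.

- If $z_t^k$ is crowded, lower each such coordinate by $1/2$. Every $g_j$ changes by at most $\frac12-\frac{\rho\delta b}2=-\frac12$.
- Otherwise, if coordinate $c_k$ is below $1/2$, raise it by $1/2$.
- In the remaining case, call the round *blocked* at level $k$ and make no edit.

Set $\Delta_t^k=0$ for $t>\tau_k$. Every edit stays in the cube, and each unblocked round $t\le\tau_k$ has
$$g_{c_k}(\Delta_t^k)\le-\tfrac14,\qquad g_j(\Delta_t^k)\le\rho/2\quad\text{for all }j.\tag{9}$$

*Few rounds are blocked.* Fix $k$, and consider the modified law in which all signs at levels $k+1,\dots,\ell$ are fair. Under this law, $c_k$ is independent of the plays. Each round is then blocked with probability at most $\delta$. By Markov's inequality, more than $\tau_k/2$ rounds are blocked with probability at most $2\delta$.

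A sign of mean $\beta$ has KL divergence at most $\beta^2$ from a fair sign. For the joint law of $c$ and the first $\tau_k$ rounds, the divergence of the true law from the modified law is therefore at most
$$\tau_k\sum_{k<j\le\ell}\beta_j^2\le2\ell/n.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{\ell/n}\le\delta$. Thus, except with probability $3\ell\delta<1/64$, every level $k$ has $N_k\ge\tau_k/2$ unblocked rounds.

*Noise.* Fix $i$ and $k$, and write $\tilde\xi_t=\xi_t^{i_{<k}}-\mathbb E[\xi_t^{i_{<k}}\mid c]$. By Azuma–Hoeffding, each of $|\sum_t\tilde\xi_tg_{i_k}(z_t^k)|$ and $n|\sum_t\tilde\xi_t|$ exceeds $n\sqrt{2nT}$ with probability at most $2e^{-n}$.

The union of these events has probability at most $4\ell b^\ell e^{-n}\le1/128$. Outside it, replacing all $\xi$ by their conditional means changes $r^i(y)$ by at most $2\sigma\ell n\sqrt{2nT}\le\sqrt T/8$, for all $i$ and $y$.

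By Lemma 1, these two good events and $W\ge\sqrt T/3$ hold together with probability at least $\frac1{32}-\frac1{64}-\frac1{128}=\frac1{128}$. Assume that they do.

*The comparator.* Let $a_k=\frac12\sqrt T\,(2\rho)^{-k}$ for $0\le k\le\ell$. For $k\ge1$, we have $a_k\le\frac12n^\ell\sqrt T\le\sigma\beta_kN_k$. Hence we can choose $\omega_k\in[0,1]$ with $\sigma\beta_kN_k\omega_k=a_k$. Define $y=(u^*,y^1,\dots,y^\ell)$ by
$$y^k=\frac1T\sum_t\big(z_t^k+\omega_k\Delta_t^k\big).$$
This point is feasible by convexity.

With the $\xi$ replaced by their means, level $k$ affects $r^i(y)$ only if $i_{<k}=c_{<k}$. In that case, by linearity, it contributes $-\sigma\beta_k\omega_k\sum_tg_{i_k}(\Delta_t^k)$. By (9), this is at least $a_k/4$ if $i_k=c_k$, and at least $-\rho a_k/2=-a_{k-1}/4$ otherwise.

Suppose $i$ first differs from $c$ at position $k$. If $k\ge2$, the contribution of level $k-1$ offsets that of level $k$, and all other levels contribute nonnegative amounts. If $k=1$, the total is at least $-a_0/4=-\sqrt T/8$. Adding $W$ and the noise gives
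$$r(y)\ge0,\qquad r^c(y)\ge a_\ell/4\ge n^{\ell/2}\sqrt T/8.$$
After normalization, $\mathbb ER_{\rm S}(T)\ge2^{-11}n^{(\ell-1)/2}\sqrt T$. Averaging over $c$ gives a single i.i.d. instance with this bound. ∎

## References

- H. P. Benson. Existence of efficient solutions for vector maximization problems. *JOTA*, 1978.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- K. Fan. A generalization of Tychonoff's fixed point theorem. *Math. Ann.*, 1961.
- A. M. Geoffrion. Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.*, 1968.
- J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 1979.
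- C. Guan, M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026a.
- C. Guan, M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026b.
- Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- J. Jiang, W. Zhang, S. Zhou, L. Gu, X. Zeng, W. Zhu. Multi-objective online learning. *ICLR*, 2023.
- W. M. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.
- V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- S. Mannor, J. N. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- O. Sener, V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.
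- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- D. Xin et al. Do current multi-task optimization methods in deep learning even help? *NeurIPS*, 2022.
- M. Xu, D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.
- D. Zeng, A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. *EC*, 2020.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
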